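# Sharp convergence rates for discounted Markov decision processes at typical initial states

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value $V^\varepsilon$ of a discounted Markov decision process on $\mathbb R^d$, with finitely many actions and steps of size $\varepsilon$, converges to the value $v$ of a deterministic control problem. We determine the speed of convergence at typical initial states. We assume bounded increments, a drift within $O(\varepsilon)$ of its limit, and data with two bounded derivatives. We also assume that the controlled flow contracts at rate at most $L$ and expands at a rate below $r/2$, where $r$ is the discount rate. The error is then $O(\varepsilon^{(r+L)/(r+2L)})$ at almost every initial state. For all $r,L>0$, a planar example with two actions attains this order on an open set where $v$ is analytic. First-order accuracy can therefore fail on an open set at every discount rate. Under the same assumptions we find the optimal local $L^p$ rates for $d\ge2$. For $d\ge3$ we find the largest possible Hausdorff dimension of the set of states with each intermediate rate.

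**Keywords:** Markov decision processes, Optimal control, Rate of convergence, Lower bounds, Hausdorff dimension

**JEL Classification Numbers:** C02, C44, C61

## 1. Introduction

This paper concerns a decision maker who controls a Markov chain in $\mathbb R^d$,
$$X_{n+1}=X_n+\varepsilon f_{n+1},\qquad X_0=x. \tag{1}$$
In period $n$ she picks an action $A_n$ from a finite set $\mathcal A$. The random vector $f_{n+1}$ then has conditional mean close to $b(X_n,A_n)$. With discount factor $\lambda=e^{-r\varepsilon}$, her value is
$$V^\varepsilon(x)=\sup_\sigma U^\varepsilon(x,\sigma),\qquad U^\varepsilon(x,\sigma)=E_x^\sigma\sum_{n\ge0}(1-\lambda)\lambda^nu(X_n,A_n).$$
Staudigl (2013) proves that $V^\varepsilon$ converges, as $\varepsilon\to0$, to
$$v(x)=\sup_\alpha U(x,\alpha),\qquad U(x,\alpha)=\int_0^\infty re^{-rt}u(y(t),\alpha(t))\,dt, \tag{2}$$
where $\dot y=b(y,\alpha)$, $y(0)=x$, and $\alpha$ is a mixed open-loop control. His theorem gives no rate. We ask how accurate the approximation is when the data are smooth.

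The error can be of order $\sqrt\varepsilon$ at a kink of $v$, where the decision maker lets the noise break a tie. Kinks form a null set, so one might expect an error of order $\varepsilon$ at almost every initial state, at least when $r$ is large. We show that this is false. Under the smoothness and growth assumptions of Section 2, the best exponent valid almost everywhere in dimension $d\ge2$ is
$$\theta=\frac{r+L}{r+2L}\in\left(\tfrac12,1\right),$$
where $L$ bounds the rate at which the controlled flow *contracts*. Thus stability can make the approximation worse. We also give sharp bounds on the sets where the error lies between $\varepsilon^\theta$ and $\sqrt\varepsilon$, in terms of $L^p$ norms ($d\ge2$) and Hausdorff dimension ($d\ge3$).

For finite horizons, Gast, Gaujal and Le Boudec (2012) give error bounds that are uniform in the initial state. Motte and Pham (2023) obtain uniform rates for discounted mean field problems with a fixed time step. Their exponent deteriorates when the dynamics expand quickly, a mechanism that our assumptions exclude.

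The closest results for typical states come from vanishing viscosity over a finite horizon, and they are of first order. Fleming (1971) obtains expansions in $\varepsilon$ in regions of strong regularity. For smooth convex Hamiltonians and semiconcave solutions, Lin and Tadmor (2001) prove the rate $\varepsilon$ in $L^1$, and Camilli, Goffi and Mendico (2023) the rate $\varepsilon^{1/2+1/(2p)}$ in $L^p$. Liu, Tran and Yu (2026) prove the rate $\varepsilon$ almost everywhere for quadratic Hamiltonians and semiconcave data. For uniformly convex Hamiltonians even the uniform error is $O(\varepsilon|\log\varepsilon|)$ (Chaintron and Daudin, 2025; Cirant and Goffi, 2025). In the present model the Hamiltonian is piecewise linear and the horizon is infinite. Our lower bound shows that none of these first-order statements carries over.

### 1.1 An example: trading in a growing market

A trader sells ($a=1$) or buys ($a=-1$) an asset whose price exceeds its fundamental value by $z$. The gap reverts to zero. Her trades move the price, and their impact fades as the market grows:
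$$\dot z=-Lz-\iota\,a\,w^m,\qquad \dot w=-\kappa w,\qquad u(z,w,a)=az. \tag{3}$$
Here $\iota\in(0,1]$, $m>2+r/L$ is an integer, and $\kappa=(r+2L)/m<L$. This is a discounted, bounded-rate version of the price impact model of Obizhaeva and Wang (2013), with time-varying depth as in Fruth, Schöneborn and Urusov (2014). The decay rate $r+2L$ corresponds to the borderline of price manipulation in such models. We will see that
$$v(z,w)=\frac{rz^2}{2\iota w^m}\quad\text{on}\quad O=\Big\{0<w<1,\ |z|<\frac{\iota w^m}{r+L}\Big\}. \tag{4}$$

The exponent $\theta$ can be guessed from this formula. Noise earns the trader about $\varepsilon v_{zz}\approx\varepsilon e^{(r+2L)t}$ per unit of time, which grows even after discounting. The growth stops at the time $T$ when the width $e^{-(r+2L)T}$ of $O$ has fallen to $\sqrt\varepsilon$. The total gain is about $\varepsilon e^{2LT}=\varepsilon^\theta$. A proof is given in Section 5.3.

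## 2. Problem formulation

### 2.1 The discrete problem

Let $\varepsilon\in(0,1]$, and let $\mathcal G_n$ be generated by $X_0,A_0,\dots,X_n,A_n$. Given $\mathcal G_n$, the vector $f_{n+1}$ has law $\mu^\varepsilon_{A_n}(\cdot|X_n)$, where the $\mu_a^\varepsilon$ are Borel kernels. A strategy $\sigma$ draws each action from a distribution that depends on the history. Since $\mathcal A$ is finite and $u$ will be bounded, $V^\varepsilon$ is bounded and Borel, and it is attained by a Markov strategy (Bertsekas and Shreve, 1978).

#### 2.1.1 Standing hypotheses

The following three assumptions are in force throughout.

**Assumption 2.1.** *All measures $\mu^\varepsilon_a(\cdot|x)$ are supported in one compact set. Their means $b^\varepsilon(x,a)$ satisfy $|b^\varepsilon-b|\le M\varepsilon$ for a constant $M$.*

**Assumption 2.2.** *The functions $b(\cdot,a)$ and $u(\cdot,a)$ are $C^2$, and they are bounded together with their first and second derivatives.*

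Extend $b$ and $u$ linearly to mixed actions, and let $\mathcal S$ be the set of measurable maps $\alpha:\mathbb R_+\to\Delta(\mathcal A)$. Consider the solution of $\dot y=b(y,\alpha)$ that passes through $x$ at time $t$. We write $\Phi^\alpha_{t,t'}(x)$ for its position at time $t'$, which may be earlier or later than $t$.

**Assumption 2.3.** *There are constants $M'$, $L>0$ and $\Lambda\in(0,r/2)$ such that, for all $\alpha\in\mathcal S$ and $0\le t\le t'$,*
$$\|D\Phi^\alpha_{t,t'}\|_\infty\le M'e^{\Lambda(t'-t)},\qquad \|D\Phi^\alpha_{t',t}\|_\infty\le M'e^{L(t'-t)}.$$

These bounds hold if $-L|h|^2\le\langle h,D_xb(x,a)h\rangle\le\Lambda|h|^2$ everywhere. In particular, the assumption holds if $b$ is $L$-Lipschitz and $r>2L$, the classical semiconcavity condition of Capuzzo-Dolcetta and Ishii (1984). The noise may be degenerate and may depend discontinuously on the state.

The letters $C$ and $c$ denote positive constants that do not depend on $\varepsilon$ or on the strategy. They are uniform in the state unless we say otherwise.

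### 2.2 The limit problem

We record two facts of a standard kind.

**Lemma 2.4.** *For $t\le t'$ we have $\|D^2\Phi^\alpha_{t,t'}\|_\infty\le Ce^{2\Lambda(t'-t)}$ and $\|D^2\Phi^\alpha_{t',t}\|_\infty\le Ce^{2L(t'-t)}$. The first and second derivatives of $U(\cdot,\alpha)$ are bounded uniformly in $\alpha$. Hence $v$ is Lipschitz, and $v+K|\cdot|^2$ is convex for large $K$.*

*Proof.* Variation of constants in the second variational equation gives
$$\|D^2\Phi^\alpha_{t,t'}\|_\infty\le C\int_t^{t'}e^{\Lambda(t'-\tau)}e^{2\Lambda(\tau-t)}\,d\tau\le Ce^{2\Lambda(t'-t)}.$$
The backward flow is treated in the same way. Since $r>2\Lambda$, we may differentiate $U$ twice under the integral in (2). Lipschitz bounds and convexity pass to suprema. □

For $\alpha\in\mathcal S$, let $\sigma_\alpha$ be the strategy that draws $A_n$, independently of the past, from $\bar\alpha_n=\varepsilon^{-1}\int_{n\varepsilon}^{(n+1)\varepsilon}\alpha(t)\,dt$.

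**Proposition 2.5.** *For all $x$ and $\alpha$, $|U^\varepsilon(x,\sigma_\alpha)-U(x,\alpha)|\le C\varepsilon$.*

*Proof.* Put $U_n=U(\cdot,\alpha(n\varepsilon+\cdot))$. Split the integral defining $U_n$ at time $\varepsilon$. By Lemma 2.4,
$$U_n(y)=(1-\lambda)u(y,\bar\alpha_n)+\lambda U_{n+1}(y)+\lambda\varepsilon\langle DU_{n+1}(y),b(y,\bar\alpha_n)\rangle+O(\varepsilon^2).$$
By Taylor's formula and Assumption 2.1, the right side equals
$$E[(1-\lambda)u(X_n,A_n)+\lambda U_{n+1}(X_{n+1})\mid X_n=y]+O(\varepsilon^2).$$
Multiply by $\lambda^n$, take expectations and sum over $n$. The errors total $O(\varepsilon^2/(1-\lambda))=O(\varepsilon)$. □

So the best open-loop strategy earns $v+O(\varepsilon)$. Up to $O(\varepsilon)$, the difference $V^\varepsilon-v$ is what the decision maker gains by observing the state.

## 3. The main results

Define
$$p_*=1+\frac{2L}r,\qquad \beta(s)=\frac12+\frac{rs}{2(r+(1+s)L)}\quad(0\le s\le1).$$
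The function $\beta$ increases strictly from $1/2$ to $\theta=\frac12+\frac1{2p_*}$. For $0<s<1$, let
$$\mathcal E_s=\Big\{x:\ \limsup_{\varepsilon\to0}\varepsilon^{-\beta(s)}|V^\varepsilon(x)-v(x)|>0\Big\}.$$

**Theorem 3.1.** *Under Assumptions 2.1–2.3 the following hold in every dimension $d$.*

*(a) $-C\varepsilon\le V^\varepsilon-v\le C\sqrt\varepsilon$ on $\mathbb R^d$.*

*(b) For Lebesgue almost every $x$ there is $C_x<\infty$ such that $|V^\varepsilon(x)-v(x)|\le C_x\varepsilon^\theta$ for all $\varepsilon\in(0,1]$.*

*(c) For every ball $B$ and every $p\in[1,\infty]$,*
$$\|V^\varepsilon-v\|_{L^p(B)}\le C_B\,\varepsilon^{\frac12+\frac1{2\max\{p,p_*\}}}.$$

*(d) $\dim_H\mathcal E_s\le d-1+s$ for every $s\in(0,1)$.*

The next theorem shows that (b), (c) and (d) cannot be improved.

**Theorem 3.2.** *Let $r,L>0$. Each of the following occurs in some model with two actions, $C^\infty$ data and $b^\varepsilon=b$, which satisfies Assumptions 2.1–2.3 with this $L$ and every $\Lambda\in(0,r/2)$.*

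*(a) (Any $d\ge2$.) The function $v$ is real analytic on a nonempty open set $O$, and every point of $O$ has an optimal trajectory that stays in $O$. Yet for every compact $Q\subset O$ there is $c>0$ such that, for all small $\varepsilon$,*
$$V^\varepsilon-v\ge c\,\varepsilon^\theta\quad\text{on }Q.$$

*(b) (Any $d\ge2$.) On the unit ball $B$, $\|V^\varepsilon-v\|_{L^p(B)}\ge c\,\varepsilon^{\frac12+\frac1{2p}}$ for every $p\in[1,\infty]$ and all small $\varepsilon$.*

*(c) (Any $d\ge3$.) $\dim_H\mathcal E_s=d-1+s$ for all $s\in(0,1)$ simultaneously.*

Part (a) matches the $L^p$ bound for $p\le p_*$, and part (b) matches it for $p\ge p_*$. No logarithm appears at $p=p_*$. Theorems 3.1(a) and 3.2(b) express the familiar square-root behavior and are included for completeness.

The model in Theorem 3.2(a) is (3), with any bounded, centered, additive i.i.d. noise whose first coordinate is nondegenerate. Its Lipschitz constant tends to $L$ as $\iota\to0$. Using it with a slightly smaller $L$ shows that $\theta$ is also the best exponent in the class of $L$-Lipschitz drifts with $r>2L$.

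The upper bounds are proved as follows. As in Gast et al. (2012), we feed the realized actions into the differential equation. We then solve it *backward* from the realized state at a time $T$. All noise up to time $T$ becomes a nearly centered displacement of the initial state, of size $\delta=\sqrt\varepsilon e^{LT}$. The gain from this displacement is controlled by the curvature of $v$ at scale $\delta$. Later noise is worth at most $Ce^{-rT}\sqrt\varepsilon$. We choose $T$ separately for each initial state to balance the two terms.

## 4. Conclusion

Under Assumptions 2.1–2.3, the deterministic limit is accurate to order $\varepsilon^{(r+L)/(r+2L)}$ at almost every initial state. From dimension two on, no better rate holds in general. For a patient decision maker with strongly mean-reverting dynamics, an open set of states can be almost as bad as a kink.

Three questions remain open. We do not know the optimal exponent for $d=1$, or whether the dimension bound is attained for $d\le2$. We do not treat flows that expand at rate $r/2$ or more, for which $v$ need not be semiconvex. Finally, our examples are tuned to $r$ and $L$, and we make no claim about the rate for generic $b$ and $u$.

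## 5. Proofs

### 5.1 Moving the noise to the initial state

Let $G_\varepsilon=\sup_x(V^\varepsilon(x)-v(x))^+$, which is finite.

**Lemma 5.1.** *Let $N\ge0$ be an integer with $\delta:=\sqrt\varepsilon e^{LN\varepsilon}\le1$. For every $x$ and $\sigma$ there is a random vector $H$ with $|EH|\le C\delta^2$ and $E|H|^4\le C\delta^4$, such that*
$$U^\varepsilon(x,\sigma)\le E\,v(x+H)+C\delta^2+\lambda^NG_\varepsilon.$$
*The constants do not depend on $N$.*

*Proof.* Let $\alpha(t)=A_n$ on $[n\varepsilon,(n+1)\varepsilon)$, and let $\Phi$ be the flow of this random control. Put
$$\xi_{j+1}=X_{j+1}-\Phi_{j\varepsilon,(j+1)\varepsilon}(X_j).$$
Assumptions 2.1 and 2.2 give $|\xi_{j+1}|\le C\varepsilon$ and $|E[\xi_{j+1}|\mathcal G_j]|\le C\varepsilon^2$.

For $n\le N$ define $H_n=\Phi_{N\varepsilon,n\varepsilon}(X_N)-X_n$. Telescoping gives $H_n=\sum_{j=n}^{N-1}I_j$, where
$$I_j=\Psi_j(X_{j+1})-\Psi_j(X_{j+1}-\xi_{j+1}),\qquad \Psi_j=\Phi_{(j+1)\varepsilon,n\varepsilon}.$$
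The map $\Psi_j$ depends only on $A_n,\dots,A_j$. Thus both $\Psi_j$ and the point $X_{j+1}-\xi_{j+1}$ are $\mathcal G_j$-measurable. Expanding at that point, and using Assumption 2.3 and Lemma 2.4, we get
$$|I_j|\le C\varepsilon e^{Lj\varepsilon},\qquad |E[I_j|\mathcal G_j]|\le C\varepsilon^2e^{2Lj\varepsilon}.$$
Now $\sum_{j<N}\varepsilon^2e^{2Lj\varepsilon}\le C\delta^2$. So the predictable part of $H_n$ and the quadratic variation of its martingale part are both bounded by $C\delta^2$. By Burkholder's inequality and $\delta\le1$,
$$|E[H_n|\mathcal G_n]|\le C\delta^2,\qquad E|H_n|^4\le C\delta^4. \tag{5}$$

For each realization, $t\mapsto\Phi_{N\varepsilon,t}(X_N)$ is an admissible path of the limit problem. It starts at $x+H_0$, is at $X_n+H_n$ at time $n\varepsilon$, and reaches $X_N$ at time $N\varepsilon$. The dynamic programming principle gives, pathwise,
$$v(x+H_0)\ge\sum_{n<N}(1-\lambda)\lambda^nu(X_n+H_n,A_n)+\lambda^Nv(X_N)-C\varepsilon.$$
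Since $D_xu(X_n,A_n)$ is $\mathcal G_n$-measurable, (5) implies
$$E\,u(X_n+H_n,A_n)\ge E\,u(X_n,A_n)-C\delta^2.$$
The expected payoff of $\sigma$ from period $N$ on is at most $\lambda^NE\,V^\varepsilon(X_N)\le\lambda^N(E\,v(X_N)+G_\varepsilon)$. As $\varepsilon\le\delta^2$, the claim follows with $H=H_0$. □

*Proof of Theorem 3.1(a).* The lower bound follows from Proposition 2.5. For the upper bound we may assume that $\varepsilon$ is small. Take $N=\lceil1/\varepsilon\rceil$ in Lemma 5.1. Since $v$ is Lipschitz, we obtain $G_\varepsilon\le C\sqrt\varepsilon+e^{-r}G_\varepsilon$. Hence $G_\varepsilon\le C\sqrt\varepsilon$. □

### 5.2 Upper bounds at typical states

Put $g=v+K|\cdot|^2$, with $K$ so large that $g-\frac12|\cdot|^2$ is convex. Then $\nu=\Delta g$ is a nonnegative Radon measure. Define
$$\bar\nu(x,t)=t^{-d}\nu(B(x,t)),\qquad \omega(x,t)=\operatorname{diam}\bigcup_{|y-x|\le t}\partial g(y),$$
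$$\Omega(x,\delta)=\sup_{q\ge1}q^{-2}\omega(x,q\delta).$$
Since $v$ is bounded, testing $\nu$ against a cutoff function shows that $\bar\nu(x,t)\le C$ for $t\ge1$.

**Lemma 5.2.** *For all $x,y\in\mathbb R^d$, $\delta>0$ and $q\ge1$,*
$$\delta\le\Omega(x,\delta)\le C\delta\sum_{j\ge2}2^{-j}\,\bar\nu(x,2^j\delta), \tag{6}$$
$$\Omega(x,\delta)\le\Omega(x,q\delta)\le q^2\Omega(x,\delta),\qquad \Omega(y,\delta)\le\Big(1+\frac{|x-y|}\delta\Big)^2\Omega(x,\delta). \tag{7}$$
*Moreover, there is a vector $p_x$ with $|p_x|\le C$ such that, for all $h$,*
$$v(x+h)\le v(x)+\langle p_x,h\rangle+|h|\big(1+|h|^2/\delta^2\big)\Omega(x,\delta). \tag{8}$$

*Proof.* The inequalities (7) follow from the definition and inclusions of balls. The first inequality in (6) follows from the strong convexity of $g$. For the second it suffices to prove
$$\omega(x,t)\le Ct^{1-d}\nu(B(x,4t))$$
and then round $4q$ up to a power of two.

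We prove this estimate for an arbitrary convex $g$. By scaling, take $x=0$ and $t=1$. Subtract a supporting affine function, so that $g\ge g(0)=0$. The mean $\bar g(t)$ of $g$ over the sphere of radius $t$ is convex and nondecreasing. For smooth $g$ we have $\bar g'(t)=\nu(B(0,t))/|\partial B(0,t)|$ and $\bar g(3)-\bar g(0)\le3\bar g'(3)$. By mollification, $\bar g(3)\le C\nu(B(0,4))$ in general. For $|y|\le2$, Jensen's inequality on $B(y,1)\subset B(0,3)$ gives $g(y)\le3^d\bar g(3)$. Every subgradient on the closed unit ball has norm at most $\sup_{|y|\le2}g(y)$. This proves the estimate.

For (8), take $\pi\in\partial g(x)$ and $\pi'\in\partial g(x+h)$. Then
$$g(x+h)-g(x)\le\langle\pi',h\rangle\le\langle\pi,h\rangle+|h|\,\omega(x,|h|),$$
and $\omega(x,|h|)\le\max\{1,|h|^2/\delta^2\}\,\Omega(x,\delta)$. Put $p_x=\pi-2Kx$. Since $v(x+h)-v(x)\ge\langle p_x,h\rangle-K|h|^2$, its norm is at most the Lipschitz constant of $v$. □

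Set $k=1+r/L$ and $\tau(\delta)=(\sqrt\varepsilon/\delta)^k$.

**Proposition 5.3.** *For all $x$ and all $\delta\in(0,1]$,*
$$V^\varepsilon(x)-v(x)\le C\delta\big(\Omega(x,\delta)+\tau(\delta)\big).$$

*Proof.* If $\delta\le\sqrt\varepsilon$, then $\delta\tau(\delta)\ge\sqrt\varepsilon$ and Theorem 3.1(a) applies.

Next let $\delta=\sqrt\varepsilon e^{LN\varepsilon}$ for an integer $N\ge0$, and apply Lemma 5.1. By (8) and the moment bounds on $H$,
$$E\,v(x+H)\le v(x)+C\delta^2+C\delta\,\Omega(x,\delta).$$
Here $\delta^2\le\delta\,\Omega(x,\delta)$ by (6). Also $\lambda^NG_\varepsilon\le Ce^{-rN\varepsilon}\sqrt\varepsilon=C\delta\tau(\delta)$. This gives the claim.

Any other $\delta\in[\sqrt\varepsilon,1]$ can be rounded down to this form. Doing so does not increase $\Omega$, and it multiplies $\tau$ by at most $e^{kL}$. □

The negative part of $V^\varepsilon-v$ is $O(\varepsilon)$, so in the remaining proofs only the positive part needs to be bounded.

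*Proof of Theorem 3.1(b) and (d).* For $s\in(0,1]$ let
$$\mathcal N_s=\Big\{x:\ \limsup_{t\to0}\nu(B(x,t))/t^{d-1+s}=\infty\Big\}.$$
The set where a Radon measure has infinite upper $\gamma$-dimensional density is $\mathcal H^\gamma$-null (Mattila, 1995, Theorem 6.9). So $\mathcal H^{d-1+s}(\mathcal N_s)=0$.

If $x\notin\mathcal N_s$, then $\bar\nu(x,t)\le C_x\max\{1,t^{s-1}\}$ for all $t>0$. By (6), $\Omega(x,\delta)\le C_x\delta^s$ for $\delta\le1$. Choose $\delta=\varepsilon^{k/(2(k+s))}$, so that $\tau(\delta)=\delta^s$. Proposition 5.3 gives
$$V^\varepsilon(x)-v(x)\le C_x\delta^{1+s}=C_x\varepsilon^{\beta(s)}.$$
For $s=1$ this is (b). For $s<s'\le1$ it shows that $\mathcal E_s\subset\mathcal N_{s'}$. Letting $s'\downarrow s$ gives (d). □

*Proof of Theorem 3.1(c).* We use a slowly varying stopping radius, in the spirit of the critical radius of Shen (1995). By (7), $\Omega(x,\cdot)$ is continuous and nondecreasing. By (6), $\Omega(x,1)\ge1\ge\tau(1)$. Hence there is a unique $\rho(x)\in(0,1]$ with
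$$\Omega(x,\rho(x))=\tau(\rho(x)).$$
We claim that
$$\Big|\log\frac{\rho(y)}{\rho(x)}\Big|\le\frac2k\log q,\qquad\text{where } q=1+\frac{|x-y|}{\rho(x)}. \tag{9}$$
If $\rho(y)\le\rho(x)$, then (7) gives $\tau(\rho(y))\le\Omega(y,\rho(x))\le q^2\tau(\rho(x))$. Otherwise it gives $\tau(\rho(y))\ge\Omega(y,\rho(x))\ge q^{-2}\tau(\rho(x))$. This proves (9). In particular, $\rho$ is continuous.

Since $p_*=(k+1)/(k-1)$ and $\theta=k/(k+1)$, we have the identity $(\rho\tau(\rho))^{p_*}=\varepsilon^{\theta p_*}\tau(\rho)/\rho$. Proposition 5.3 with $\delta=\rho(x)$, together with (6), yields
$$\big((V^\varepsilon-v)^+(x)\big)^{p_*}\le C\varepsilon^{\theta p_*}\sum_{j\ge2}2^{-j}\,\bar\nu(x,2^j\rho(x)). \tag{10}$$

We show that $\int_B\bar\nu(x,2^j\rho(x))\,dx\le C_B\,j$. Where $2^j\rho(x)\ge1$, the integrand is bounded. Let $B'$ be the $1$-neighborhood of $B$. By Fubini's theorem, the rest of the integral is at most
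$$\int_{B'}\nu(dy)\int\mathbf 1\{|x-y|<2^j\rho(x)\}\,(2^j\rho(x))^{-d}\,dx.$$
Fix $y$. By (9), the values $\rho(x)$ occurring in the inner integral lie in at most $Cj$ dyadic ranges $[t,2t)$. Each range contributes at most $|B(y,2^{j+1}t)|\,(2^jt)^{-d}\le C$. This proves the bound.

Since $\sum_jj2^{-j}<\infty$, integrating (10) proves (c) for $p=p_*$. Hölder's inequality covers $p<p_*$. For $p>p_*$, interpolate with (a), using $\theta p_*=(p_*+1)/2$. □

### 5.3 The planar example

From now on $\varepsilon\le\min\{1,1/(2L)\}$. Write $\operatorname{sgn}0=1$. It suffices to construct each example in the smallest stated dimension, because coordinates with no drift, noise or payoff can be added.

**Lemma 5.4.** *Let $\eta_i$ be i.i.d. real random variables that are centered, bounded and not almost surely zero. Put $R_n=\varepsilon\sum_{i=1}^n(1-L\varepsilon)^{n-i}\eta_i$. There is $c_0>0$ such that $E|y+R_n|\ge c_0\sqrt\varepsilon$ for all $y\in\mathbb R$ and $n\ge1/\varepsilon$.*

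*Proof.* Summing geometric series gives $ER_n^2\ge c\varepsilon$ and $ER_n^4\le C\varepsilon^2$. Hölder's inequality $ER_n^2\le(E|R_n|)^{2/3}(ER_n^4)^{1/3}$ then gives $E|R_n|\ge2c_0\sqrt\varepsilon$. Finally, $E|y+R_n|\ge\max\{|y|,E|R_n|-|y|\}$. □

**The model.** Let $\mathcal A=\{-1,1\}$, and identify a mixed action with its mean in $[-1,1]$. Take $m$ and $\kappa$ as in (3), and let $\iota\in[0,1]$. Let $(\eta_n,\eta_n')$ be i.i.d. centered vectors of norm at most $M$, with $\eta_n$ not almost surely zero. Put
$$\bar w=1+M/\kappa,\qquad \bar z=1+(M+\bar w^m)/L.$$
Choose a smooth function $\psi$ with $\psi(y)=y$ for $|y|\le\max\{\bar z,\bar w\}$, such that $0\le\psi'\le1$ and $\psi'$ has compact support. Define
$$b(z,w,a)=\big(-L\psi(z)-\iota a\psi(w)^m,\ -\kappa\psi(w)\big),\qquad u(z,w,a)=a\psi(z),$$
and $f_{n+1}=b(X_n,A_n)+(\eta_{n+1},\eta'_{n+1})$. Write $X_n=(Z_n,W_n)$.

The box $\{|z|\le\bar z,\ |w|\le\bar w\}$ contains $O$. It is forward invariant for both the chain and the differential equation, and on it the model coincides with (3).

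Assumptions 2.1 and 2.2 clearly hold. The matrix $D_xb$ is triangular, with diagonal entries in $[-L,0]$ and $[-\kappa,0]$ and a bounded off-diagonal entry. Over a time span $t$, the derivative of the forward flow is therefore at most $C(1+t)$. The derivative of the backward flow is at most
$$Ce^{Lt}+C\int_0^te^{L(t-t')}e^{\kappa t'}dt'\le Ce^{Lt},$$
because $\kappa<L$. This verifies Assumption 2.3.

*Proof of Theorem 3.2(a).* Let $\iota>0$ and $x=(z_0,w_0)\in O$.

*Step 1: the limit problem.* We have $w(t)^m=w_0^me^{-(r+2L)t}$. So $\tilde z(t)=e^{Lt}z(t)$ satisfies
$$\tilde z'(t)=-\iota w_0^me^{-(r+L)t}\alpha(t).$$
It follows that
$$U(x,\alpha)=r\int_0^\infty e^{-(r+L)t}\alpha\tilde z\,dt=-\frac r{\iota w_0^m}\int_0^\infty\tilde z\tilde z'\,dt=\frac{r\big(z_0^2-\tilde z(\infty)^2\big)}{2\iota w_0^m}. \tag{11}$$
Since $|z_0|<\iota w_0^m/(r+L)$, the action $\operatorname{sgn}z_0$ brings $\tilde z$ to zero at a finite time $t_0$. This time is bounded on the compact set $Q$.

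Let $\alpha=\operatorname{sgn}z_0$ before $t_0$ and $\alpha=0$ afterwards. By (11), this control is optimal and (4) holds. Along its path, $|\tilde z(t)|<\iota w_0^me^{-(r+L)t}/(r+L)$, which means that the path stays in $O$.

*Step 2: a better strategy for the chain.* The process $W_n$ is uncontrolled. It equals $(1-\kappa\varepsilon)^nw_0$ plus a uniformly bounded, centered variable of variance $O(\varepsilon)$. As $m\ge2$,
$$E|W_n|^m\le C_1\big(e^{-(r+2L)n\varepsilon}+\varepsilon\big).$$
Let $N$ be the least integer with $C_1e^{-(r+2L)N\varepsilon}\le Lc_0\sqrt\varepsilon/4$. For small $\varepsilon$ we then have
$$N\varepsilon\ge t_0,\qquad \lambda^N\ge c\,\varepsilon^{\theta-1/2},\qquad \sup_{j\ge N}E|W_j|^m\le Lc_0\sqrt\varepsilon/2.$$

Let $\sigma$ follow $\sigma_\alpha$ before period $N$, and play $A_n=\operatorname{sgn}Z_n$ from then on. Under $\sigma_\alpha$, each action from period $N$ on is an independent fair sign and has expected payoff zero. Hence Proposition 2.5 gives
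$$U^\varepsilon(x,\sigma)\ge v(x)-C\varepsilon+\sum_{n\ge N}(1-\lambda)\lambda^nE^\sigma_x|Z_n|.$$
For $n\ge N$,
$$Z_n=(1-L\varepsilon)^{n-N}Z_N+\varepsilon\sum_{j=N}^{n-1}(1-L\varepsilon)^{n-1-j}\big(\eta_{j+1}-\iota A_jW_j^m\big).$$
The sum of the noise terms is independent of $Z_N$. The sum of the terms containing $W_j^m$ has expected absolute value at most $c_0\sqrt\varepsilon/2$. By Lemma 5.4, $E^\sigma_x|Z_n|\ge c_0\sqrt\varepsilon/2$ for $n\ge N+1/\varepsilon$. Therefore
$$V^\varepsilon(x)-v(x)\ge c\lambda^N\sqrt\varepsilon-C\varepsilon\ge c\,\varepsilon^\theta-C\varepsilon.$$
Since $\theta<1$, the claim follows. □

*Proof of Theorem 3.2(b).* Take $\iota=0$. On the box, $v(z,w)=r|z|/(r+L)$. By Lemma 5.4, the strategy $A_n=\operatorname{sgn}Z_n$ earns at least $c\sqrt\varepsilon$ from every point of the box. So $V^\varepsilon-v\ge c\sqrt\varepsilon/2$ wherever $|z|\le c\sqrt\varepsilon/2$. This strip meets the unit ball in a set of measure of order $\sqrt\varepsilon$. □

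### 5.4 Large exceptional sets

We now prove Theorem 3.2(c). The idea is to make the trader of (3) trade in indivisible lots, which spell out the binary digits of her initial state. Occasionally she may also bet on the sign of $z$ without moving it. Such a bet profits from the noise when the initial state is unusually close to a dyadic rational.

*Step 1: the model.* The state is $(z,y,w)$, where $w$ is a clock, and $\mathcal A=\{-1,1\}$. Let $\ell=(\log2)/(r+L)$. For $i\ge1$, call the clock interval $[i\ell,(i+1)\ell]$ *stage $i$*.

Choose smooth functions $\varphi_1,\varphi_2,\varphi_3\ge0$, supported in the first, second and last open third of $(0,\ell)$ respectively, with
$$\int\varphi_1(t)\,dt=\pi,\qquad \int\varphi_2(t)e^{-(r+L)t}dt=\int\varphi_3(t)e^{-(r+L)t}dt=1.$$
Let $J=\{j!:j\ge2\}$, and put
$$\chi_1(w)=\sum_{i\ge1}\varphi_1(w-i\ell),\quad \chi_2(w)=\sum_{i\ge1}\varphi_2(w-i\ell),\quad \chi_3(w)=\sum_{i\in J}\varphi_3(w-i\ell).$$
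Take $\psi$ as in Section 5.3, now equal to the identity on $[-\bar z,\bar z]$ with $\bar z=e^L+(1+\max\chi_2)/L$. Define
$$b=\Big(-L\psi(z)-a\chi_2(w)e^{-(r+2L)w},\ \ a\chi_1(w),\ \ 1\Big),$$
$$u=\chi_2(w)\Big(a\psi(z)-3e^{-Lw}(1-a\sin y)\Big)+\tfrac1{24}\chi_3(w)\,a\psi(z).$$
Let $f_{n+1}=b(X_n,A_n)+(\eta_{n+1},0,0)$, where the $\eta_n$ are independent fair signs.

The region $|z|\le\bar z$ is forward invariant. The data are bounded with bounded derivatives, because the $\chi$'s vanish for $w\le\ell$. The matrix $D_xb$ has diagonal $(-L\psi',0,0)$, and its other nonzero entries lie in the $w$-column. So Assumption 2.3 follows as in Section 5.3.

*Step 2: reduction to a choice of digits.* Fix an initial state $x=(e^{-Lw_0}\zeta,y_0,w_0)$ with $\zeta\in[-1,1]$ and $w_0\in(-1,0)$. Parametrize a control $\alpha$ by the clock, and set
$$a_i=2^i\int_{i\ell}^{(i+1)\ell}\alpha\chi_2e^{-(r+L)w}dw\in[-1,1],\qquad S_i=\sum_{j\le i}2^{-j}a_j,\qquad S=\lim_iS_i.$$
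The variable $\tilde z=e^{Lw}z$ starts at $\zeta$ and satisfies $\tilde z'=-\alpha\chi_2e^{-(r+L)w}$. Thus $\tilde z=\zeta-S_i$ during the last third of stage $i$. The coordinate $y$ is constant during each middle third. Integrating as in (11), we obtain
$$\frac{U(x,\alpha)}{re^{rw_0}}\le F(\mathbf a)-3P(\mathbf a), \tag{12}$$
where $\mathbf a=(a_i)_{i\ge1}$ and
$$F(\mathbf a)=\frac{\zeta^2-(\zeta-S)^2}2+\frac1{24}\sum_{i\in J}2^{-i}|\zeta-S_i|,\qquad P(\mathbf a)=\sum_{i\ge1}2^{-i}(1-|a_i|).$$

Every sequence $\mathbf a$ is realized with equality in (12) by the following control in stage $i$. In the first third, steer $y$ so that $\sin y=\operatorname{sgn}a_i$, which is possible because $\int\varphi_1=\pi$. In the middle third, play $a_i$. In the last third, play $\operatorname{sgn}(\zeta-S_i)$.

Replacing each $a_i$ by its sign changes $S$ and every $S_i$ by at most $P(\mathbf a)$. It therefore changes $F$ by at most $(2+\frac1{24})P(\mathbf a)$. Hence
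$$v(x)=re^{rw_0}\max\big\{F(\mathbf a):\mathbf a\in\{-1,1\}^{\mathbb N}\big\}.$$

*Step 3: a Cantor set.* For sign sequences, $S_i$ ranges over the set $\Gamma_i$ of odd multiples of $2^{-i}$ in $(-1,1)$, and $|S-S_i|\le2^{-i}$. Fix $s\in(0,1)$ and a large integer $i_0$. Put $\varrho_i=\frac122^{-i}$ for $i<i_0$ and $\varrho_i=\frac122^{-i/s}$ for $i\ge i_0$. As in the classical Jarník–Besicovitch construction, let
$$\mathcal C_s=\{\zeta:\ \operatorname{dist}(\zeta,\Gamma_i)\le\varrho_i\text{ for all }i\in J\}.$$

We use the following bound (Falconer, 2003, Example 4.6). Suppose that each interval of generation $j-1$ of a Cantor construction contains at least $m_j\ge2$ intervals of generation $j$, separated by gaps of at least $g_j$, where $g_j$ decreases strictly to zero. Then the limit set has dimension at least
$$\liminf_j\frac{\log(m_1\cdots m_{j-1})}{-\log(m_jg_j)}.$$
Enumerate $J$ as $i_1<i_2<\cdots$, and take $g_j=2^{-i_j}$. We have $i_j\ge i_{j-1}+2$ and $i_j/i_{j-1}\to\infty$. So if $i_0$ is large enough, then $m_j\ge2$ for all $j$, and $m_j$ is comparable to $2^{i_j-i_{j-1}/s}$ for large $j$. Therefore
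$$\dim_H\mathcal C_s\ge\lim_j\frac{i_{j-1}-i_{j-2}/s}{i_{j-1}/s}=s.$$

*Step 4: the binary expansion is optimal.* Let $\zeta\in\mathcal C_s$, and let $\mathbf a^*$ be a sign sequence with sum $S^*=\zeta$. For $i\in J$, every point of $\Gamma_i$ except the nearest one is at distance at least $\frac322^{-i}$ from $\zeta$. So $S_i^*$ is the nearest point, and $|\zeta-S_i^*|\le\varrho_i$.

For any other sign sequence $\mathbf a$, let $i$ be the least element of $J$ with $S_i\ne S_i^*$. Then $|\zeta-S|\ge2^{-i-1}$. Consequently $|\zeta-S_j|\le3|\zeta-S|$ for all $j\ge i$, and $\sum_{j\ge i}2^{-j}\le4|\zeta-S|$. It follows that
$$F(\mathbf a)-F(\mathbf a^*)\le-\tfrac12(\zeta-S)^2+\tfrac{12}{24}(\zeta-S)^2=0.$$
Thus the control $\alpha$ that realizes $\mathbf a^*$ in Step 2 is optimal. For $i\in J$ with $i\ge i_0$, its path satisfies
$$|z|\le q_i:=e^{-Li\ell}2^{-i/s}$$
throughout the last third of stage $i$.

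*Step 5: the gain from one bet.* Write $Z_n$ and $W_n=w_0+n\varepsilon$ for the first and last coordinates of the chain. Under $\sigma_\alpha$, the actions are independent of the noise. By Lemma 5.4, $E|Z_n|\ge c_0\sqrt\varepsilon$ for $n\ge1/\varepsilon$.

The mean $EZ_n$ follows an Euler recursion for $z$, with contraction factor $1-L\varepsilon$ and local error $O(\varepsilon^2)$. Since $A_n$ is independent of $Z_n$,
$$E[A_nZ_n]\le|EZ_n|\le|z(n\varepsilon)|+C\varepsilon.$$

Take a large $i\in J$ and set $\varepsilon=\varepsilon_i=(4q_i/c_0)^2$. Modify $\sigma_\alpha$ by playing $\operatorname{sgn}Z_n$ whenever $\varphi_3(W_n-i\ell)>0$. In these periods the action has no effect on the state. So the modification raises the payoff by at least
$$\frac1{24}\sum_n(1-\lambda)\lambda^n\varphi_3(W_n-i\ell)\,\big(c_0\sqrt\varepsilon-q_i-C\varepsilon\big)\ge c\,e^{-ri\ell}\sqrt\varepsilon.$$
Since $q_i=\exp\big(-i\ell(L+(r+L)/s)\big)$, we have $e^{-ri\ell}=q_i^{2\beta(s)-1}$. Proposition 2.5 now gives
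$$V^{\varepsilon_i}(x)-v(x)\ge c\,\varepsilon_i^{\beta(s)}-C\varepsilon_i.$$
As $\varepsilon_i\to0$ and $\beta(s)<1$, we conclude that $x\in\mathcal E_s$.

Hence $\mathcal E_s$ contains a diffeomorphic image of $\mathcal C_s\times\mathbb R\times(-1,0)$, which has dimension at least $2+s$. Theorem 3.1(d) gives the reverse inequality. The model does not depend on $s$, so this proves Theorem 3.2(c). □
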